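# Exactly Calibrated Effect-Size Bayes Factors for Equality of Normal Means Are Projection Tests

Claude

*Autonomous unpublished manuscript*

## Abstract

A Bayes factor gives a test of exact size when its null distribution is free of the nuisance parameters. For comparing two $p$-variate normal means from $n\le p+1$ observations, this has been achieved by projecting the data to a lower dimension. We prove that projection is unavoidable in a wide class of models. The priors on the grand mean and the common covariance matrix are arbitrary, subject to finite marginal likelihoods. The standardized mean difference has a spherical sub-Gaussian prior with an adjustable scale. Suppose that the null mean and variance of the log Bayes factor are free of the nuisance parameters at infinitely many scales in a bounded range. Then, given the sample grand mean and the span of the centered data, the Bayes factor is a function of the Hotelling statistics of at most $n-2$ nested projections. For $p\le n-1$ and a flat prior on the grand mean, we determine all covariance priors with this property. For $p\ge n-1$, we find the exact maximal power of such Bayes factors against conjugate normal alternatives, and show that it does not grow with $p$. The proofs rest on a rigidity theorem for functions of a positive definite matrix.

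### Some Key Words

Bayes factor; Exact calibration; Objective priors; Random projection; Symmetric space; Testing of hypotheses

## 1 Introduction

Hotelling's $T^2$ test cannot be computed when the dimension $p$ exceeds $n-2$, where $n$ is the combined sample size. One remedy is to replace the Mahalanobis distance by a Euclidean one and use an asymptotic null distribution (Bai and Saranadasa, 1996; Chen and Qin, 2010). Another is to apply Hotelling's test to a random projection of the data (Lopes *et al.*, 2011; Srivastava *et al.*, 2016). A single projection keeps an exact $F$ distribution but discards most of the data.

Zoh *et al.* (2018) brought projections into Bayesian testing. The null distribution of their projected Bayes factor is free of the covariance matrix at every value of the prior scale. They can therefore tune both the scale and the evidence threshold to a significance level, following Goddard and Johnson (2016). To recover the discarded information, they take a vote over many projections, and state that its limiting null distribution is also free of the covariance. Their argument follows the proof of a similar assertion by Srivastava *et al.* (2016), which Srivastava (2026) has since disproved. Table 3 of Zoh *et al.* (2018) itself reports a null rejection rate of 0.096 at level 0.05.

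This raises a more basic question. Can some prior on the $p\times p$ covariance matrix give a Bayes factor that is exactly calibrated and also uses all the data?

Earlier work gives sufficient conditions for calibration. Relatively invariant priors produce invariant Bayes factors, whose null distributions are free of the nuisance parameters (Berger *et al.*, 1998; Dass and Berger, 2003; Hendriksen *et al.*, 2021). For a general statistic, however, such invariance is not necessary. Läuter *et al.* (1998) showed that a projection may be any function of the total scatter matrix, such as its leading eigenvectors, without disturbing the $F$ distribution. One might hope that a suitable prior would make such a choice automatically. The closest converse known to us is that of Lindley (1958), on the agreement of fiducial and posterior distributions for one parameter.

We answer the question for spherical sub-Gaussian priors on the standardized effect, when calibration is required over a range of prior scales. No symmetry or conjugacy is assumed of the nuisance priors. We show that two null moments already force the Bayes factor to use one nested family of projections. The family can depend on the data only through their grand mean and the span of the centered observations. When $p\ge n-1$, this gives a sharp bound on power against conjugate normal alternatives.

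Section 2 gives the characterization. Section 3 derives its consequences for tests based on random projections, and Section 4 discusses its limits. All proofs are in the Appendix.

## 2 Bayes factors with arbitrary covariance priors

Let $X_1,\dots,X_{n_1}$ and $Y_1,\dots,Y_{n_2}$ be independent samples from $N_p(\mu_1,\Sigma)$ and $N_p(\mu_2,\Sigma)$. Here $\Sigma$ belongs to the set $\mathcal P_p$ of positive definite matrices. Put

$$n=n_1+n_2\ge3,\quad n_0=n_1n_2/n,\quad \nu=n-1,\quad d=\min(p,\nu).$$

Let $\delta=\mu_2-\mu_1$ and $\mu=(n_1\mu_1+n_2\mu_2)/n$. We test $H_0:\delta=0$ against $H_1:\delta\ne0$.

Let $A$ be the sample grand mean and $z=n_0^{1/2}(\bar Y-\bar X)$. An orthogonal transformation reduces the data to $A\sim N_p(\mu,\Sigma/n)$ and an independent $\nu\times p$ matrix $Z$ with independent rows. The first row is $z\sim N_p(n_0^{1/2}\delta,\Sigma)$, and the others are $N_p(0,\Sigma)$. The total scatter matrix is $T=Z^{\rm T}Z$. Its range $\mathcal V$ is the span of the centered observations, and has dimension $d$ almost surely.

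We make two assumptions about the priors.

**(A1)** Under $H_i$, the prior for $(\mu,\Sigma)$ is a nonzero $\sigma$-finite measure $\pi_i$ such that, for almost all data,

$$M_i(A,T)=\int|\Sigma|^{-n/2}\exp\Big\{-\frac n2(A-\mu)^{\rm T}\Sigma^{-1}(A-\mu)-\frac12{\rm tr}(\Sigma^{-1}T)\Big\}\,d\pi_i<\infty .$$

**(A2)** Under $H_1$, $\delta=\tau_0^{-1/2}\Sigma^{1/2}\xi$. The standardized effect $\xi$ is independent of $(\mu,\Sigma)$, spherically symmetric and not almost surely zero. Also, $E\exp(\epsilon\|\xi\|^2)<\infty$ for some $\epsilon>0$.

The measures $\pi_0,\pi_1$ and the law of $\xi$ may depend on the sample sizes and on $p$, but not on $\tau_0$. Zoh *et al.* (2018) take $\xi\sim N_p(0,I)$, which we call the normal effect prior. Assumption (A2) also covers spherical versions of the non-local moment priors of Johnson and Rossell (2010). We write $BF_\eta$ for the Bayes factor in favor of $H_1$, where

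$$\eta=n_0/\tau_0,\qquad t=\eta/(1+\eta).$$

**Definition.** The Bayes factor is *calibrated* if, for every $\eta>0$, the null distribution of $BF_\eta$ does not depend on $(\mu,\Sigma)$. It is *weakly calibrated* if, for each $\eta$ in some bounded infinite set, $\log BF_\eta$ has a finite null mean and variance that do not depend on $(\mu,\Sigma)$.

### 2.1 Calibration forces projection

Let $R$ be a $p\times d$ matrix with $R^{\rm T}R=I$ and $R^{\rm T}TR$ nonsingular. Let $R_j$ consist of its first $j$ columns, and define

$$B_j=z^{\rm T}R_j(R_j^{\rm T}TR_j)^{-1}R_j^{\rm T}z,\qquad B=(B_1,\dots,B_d).$$

For $j\le n-2$ we have $B_j=jf_j^\star/(jf_j^\star+n-j-1)$, where $f_j^\star$ is Hotelling's $F$ statistic for the data projected by $R_j$. If $d=n-1$, then $B_d=1$. Thus $B$ is equivalent to the step-down statistics of Roy (1958) for at most $n-2$ projected variables.

**Theorem 1.** *Assume (A1) and (A2). A calibrated Bayes factor is weakly calibrated. If the Bayes factor is weakly calibrated, the following hold.*

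**a.** *For almost every value of $(A,\mathcal V)$ there is a matrix $R$ such that, on the data sets with that value, each $BF_\eta$ is a function of $B$. Neither $\pi_0$ nor $\pi_1$ is proper.*

**b.** *For the normal effect prior, there are constants $C>0$ and $s_1,\dots,s_d\in\mathbb R$, not depending on the data or on $\eta$, such that*

$$BF_\eta=C(1+\eta)^{-p/2}\prod_{j=1}^d(1-tB_j)^{-s_j}.\tag{1}$$

*Conversely, a Bayes factor of the form (1), with $R$ depending only on $(A,\mathcal V)$, is calibrated.*

The proof is in Appendix B. Its main step is the following lemma. Give $\mathcal P_d$ the Riemannian metric $\langle X,Y\rangle_U={\rm tr}(U^{-1}XU^{-1}Y)$, which is twice the Fisher metric of a centered normal model. Let $\nabla$ and $\Delta$ be its gradient and Laplacian. Write $U_{[j]}$ for the leading $j\times j$ block of $U$.

**Lemma 1.** *Let $\ell$ be a real analytic function on $\mathcal P_d$ for which $\|\nabla\ell\|$ and $\Delta\ell$ are constant. Then there are an orthogonal matrix $G$ and real numbers $c,s_1,\dots,s_d$ such that*

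$$\ell(U)=c-\sum_{j=1}^ds_j\log\big|(G^{\rm T}UG)_{[j]}\big|.\tag{2}$$

We prove Lemma 1 in Appendix A and apply it to the log marginal likelihood. Functions of the form (2) are familiar in geometry. Their level sets occur among the homogeneous foliations classified by Berndt and Tamaru (2003). Here homogeneity is not assumed, and deriving it is the main work.

### 2.2 The calibrated priors when $p\le n-1$

When $T$ is nonsingular, the prior itself can be identified.

**Theorem 2.** *Assume (A1) and (A2), let $p\le n-1$, and let $\pi_i(d\mu,d\Sigma)=d\mu\,\pi_i(d\Sigma)$. The Bayes factor is calibrated if and only if it is weakly calibrated. This holds if and only if $\pi_1\propto\pi_0$ and*

$$\pi_0(d\Sigma)\propto\prod_{j=1}^p|R_j^{\rm T}\Sigma R_j|^{a_j}\,d\Sigma\tag{3}$$

*for an orthogonal matrix $R$ and real numbers $a_j$. At any sample size not exceeding $p$, every prior of the form (3) has an infinite null marginal likelihood.*

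The proof is in Appendix C. Up to the choice of basis, (3) is the family of objective priors studied by Sun and Berger (2007). Its sufficiency is the classical invariance argument, and the new assertion is its necessity. The only rotation invariant members are $|\Sigma|^a\,d\Sigma$, which include the Jeffreys prior used by Zoh *et al.* (2018).

## 3 Tests based on calibrated Bayes factors

### 3.1 Single random projection

We next show that product forms such as (1) do arise from priors on the full covariance matrix. We also show that, with a flat prior on $\mu$, letting $R$ depend on $\mathcal V$ gains nothing on average over orientations.

**Theorem 3.** *Let $p\ge n-1$ and use the normal effect prior.*

**a.** *For each fixed $R$ and all positive $k_1,\dots,k_\nu$, there is a prior $\pi_0=\pi_1$, flat in $\mu$ and satisfying (A1), for which*

$$BF_\eta=(1+\eta)^{k_\nu-\nu/2}\prod_{j=1}^{n-2}(1-tB_j)^{-(k_j-k_{j+1}+1/2)}.\tag{4}$$

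**b.** *Suppose that $\pi_0,\pi_1$ satisfy (A1), are flat in $\mu$, and give a weakly calibrated Bayes factor. Fix $(\delta,\Sigma)$, and let $O$ be a uniformly distributed orthogonal matrix. The law of $BF_\eta$ for data from $(O\delta,O\Sigma O^{\rm T})$ equals the law of (1) for data from $(\delta,\Sigma)$ and an independent, uniformly distributed $R$. If $BF_\eta$ is invariant under orthogonal transformations of the variables, it is almost surely constant.*

The proof is in Appendix D. For $m\le n-2$, take $k_j=(\nu-m+j)/2$ when $j\le m$ and $k_j=(j-m)/2$ when $j>m$. Then (4) becomes

$$(1+\eta)^{-m/2}(1-tB_m)^{-(n-1)/2},$$

which is equation (5) of Zoh *et al.* (2018). Their projected Bayes factor is therefore also an exact Bayes factor for the unprojected data. The choice $k_j=(\nu-j+1)/2$ gives

$$BF^*_\eta=(1+\eta)^{-(n-2)/2}\prod_{j=1}^{n-2}(1-tB_j)^{-1}.\tag{5}$$

### 3.2 The most powerful calibrated Bayesian test

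A restricted most powerful Bayesian test optimizes over $\tau_0$. Theorem 1 lets us optimize over the covariance prior and the shape of the effect prior as well. We measure power by its average over

$$\delta\sim N_p(0,\eta_1\Sigma/n_0),\qquad\eta_1>0,\tag{6}$$

at a fixed $(\mu,\Sigma)$. Let $\beta_n(\eta_1)$ be this power for the size $\alpha$ test that rejects for large $BF^*_{\eta_1}$.

**Theorem 4.** *Let $p\ge n-1$ and $0<\alpha<1$, and assume (A1) and (A2).*

**a.** *At every $(\mu,\Sigma)$, every level $\alpha$ test that is a function of a weakly calibrated Bayes factor has power at most $\beta_n(\eta_1)$ against (6). This bound depends only on $(n,\alpha,\eta_1)$ and is attained by (5).*

**b.** *If $n\to\infty$ and $n^{1/2}\eta_1\to h\in[0,\infty)$, then*

$$\beta_n(\eta_1)\to\Phi\{h/\sqrt6-\Phi^{-1}(1-\alpha)\},$$

*where $\Phi$ is the standard normal distribution function. For the single projection test with $m/n\to1/2$, the limit has $\sqrt8$ in place of $\sqrt6$.*

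The proof is in Appendix E. The single projection test of Zoh *et al.* (2018) thus attains three quarters of the best squared local shift available in this class.

The bound holds at each $\Sigma$, including $\Sigma=I$, where other tests do much better. For example, reject when $z$ is the longest of the first $\lceil1/\alpha\rceil$ rows of $Z$. This test has level $\alpha$ for all $\Sigma$. At $\Sigma=I$ we have $\|z\|^2\sim(1+\eta_1)\chi^2_p$, so its power tends to one when $p^{1/2}\eta_1\to\infty$. Now let $n\to\infty$, $p/n\to\infty$ and $\eta_1=(np)^{-1/4}$. This elementary test is consistent, while every test covered by Theorem 4 has limiting power at most $\alpha$.

### 3.3 Multiple random projections

One may require only that the null expectation of the Bayes factor be free of the nuisance parameters. This suffices for a conservative test by Markov's inequality. Even this requirement leads to ensembles of projections.

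**Theorem 5.** *Assume (A1) and use the normal effect prior. Suppose that the null expectation of $BF_\eta$ is finite and free of $(\mu,\Sigma)$ for each $\eta$ in a bounded infinite set. Then, for almost every $(A,\mathcal V)$, there is a measure $\lambda$ on pairs $(s,R)$ such that $BF_\eta$ is the average of the expressions (1) under the probability measure proportional to*

$$\prod_{j=1}^d|R_j^{\rm T}TR_j|^{-s_j}\,\lambda(ds,dR).$$

Appendix F deduces this from the representation theorem of Furstenberg (1965) and Karpelevich (1965). Theorem 1 shows that if such a Bayes factor is also weakly calibrated, the average reduces to a single expression of the form (1).

## 4 Conclusion

Projection entered Bayesian testing as a device for avoiding a singular sample covariance matrix. For spherical sub-Gaussian effect priors, we have shown that it follows from exact calibration over a range of prior scales. When $p\ge n-1$, no covariance prior in this setting improves on (5) against the alternatives (6).

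The results do not cover calibration at one scale or one threshold, or approximate calibration. They also exclude heavy-tailed effect priors and priors under which the standardized effect depends on $\Sigma$. Statistics that are not Bayes factors, and data-dependent thresholds such as permutation quantiles, are not subject to the power bound.

## References

Bai ZD, Saranadasa H. 1996; Effect of high dimension: by an example of a two sample problem. Statistica Sinica. 6:311–329.

Berger JO, Pericchi LR, Varshavsky JA. 1998; Bayes factors and marginal distributions in invariant situations. Sankhyā A. 60:307–321.

Berndt J, Tamaru H. 2003; Homogeneous codimension one foliations on noncompact symmetric spaces. Journal of Differential Geometry. 63:1–40.

Chen SX, Qin YL. 2010; A two-sample test for high-dimensional data with applications to gene-set testing. Annals of Statistics. 38:808–835.

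Dass SC, Berger JO. 2003; Unified conditional frequentist and Bayesian testing of composite hypotheses. Scandinavian Journal of Statistics. 30:193–210.

Furstenberg H. 1965; Translation-invariant cones of functions on semi-simple Lie groups. Bulletin of the American Mathematical Society. 71:271–326.

Goddard SD, Johnson VE. 2016; Restricted most powerful Bayesian tests for linear models. Scandinavian Journal of Statistics. 43:1162–1177.

Green LW. 1958; A theorem of E. Hopf. Michigan Mathematical Journal. 5:31–34.

Guivarc'h Y, Ji L, Taylor JC. 1998; Compactifications of Symmetric Spaces. Birkhäuser.

Helgason S. 1978; Differential Geometry, Lie Groups, and Symmetric Spaces. Academic Press.

Hendriksen A, de Heide R, Grünwald P. 2021; Optional stopping with Bayes factors: a categorization and extension of folklore results, with an application to invariant situations. Bayesian Analysis. 16:961–989.

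Humphreys JE. 1972; Introduction to Lie Algebras and Representation Theory. Springer.

Johnson VE, Rossell D. 2010; On the use of non-local prior densities in Bayesian hypothesis tests. Journal of the Royal Statistical Society B. 72:143–170.

Karpelevich FI. 1965; The geometry of geodesics and the eigenfunctions of the Beltrami–Laplace operator on symmetric spaces. Transactions of the Moscow Mathematical Society. 14:51–199.

Läuter J, Glimm E, Kropf S. 1998; Multivariate tests based on left-spherically distributed linear scores. Annals of Statistics. 26:1972–1988.

Lehmann EL, Romano JP. 2005; Testing Statistical Hypotheses. 3rd ed. Springer.

Lindley DV. 1958; Fiducial distributions and Bayes' theorem. Journal of the Royal Statistical Society B. 20:102–107.

Lopes M, Jacob L, Wainwright MJ. 2011; A more powerful two-sample test in high dimensions using random projection. Advances in Neural Information Processing Systems. 24:1206–1214.

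Roy J. 1958; Step-down procedure in multivariate analysis. Annals of Mathematical Statistics. 29:1177–1187.

Srivastava R. 2026; P-RAPTT: a correction to RAPTT via permutation calibration. arXiv:2612.30460.

Srivastava R, Li P, Ruppert D. 2016; RAPTT: an exact two-sample test in high dimensions using random projections. Journal of Computational and Graphical Statistics. 25:954–970.

Sun D, Berger JO. 2007; Objective Bayesian analysis for the multivariate normal model. In Bayesian Statistics 8. Oxford University Press.

Zoh RS, Sarkar A, Carroll RJ, Mallick BK. 2018; A powerful Bayesian test for equality of means in high dimensions. Journal of the American Statistical Association. 113:1733–1741.

# Appendix

## Appendix A Proof of Lemma 1

We use the following standard facts about the symmetric space $\mathcal P_d$ (Helgason, 1978, Chapter IV).

- The space is complete and its curvature tensor $\mathcal R$ is parallel. The maps $U\mapsto gUg^{\rm T}$, for nonsingular $g$, are isometries.
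- The geodesics through $I$ are $e^{rX}$, with $X$ symmetric. The differential at $I$ of the isometry $U\mapsto e^{rX/2}Ue^{rX/2}$ is parallel transport along this geodesic.
- The operator $J_v=-\mathcal R(\cdot,v)v$ is given at $I$ by $J_vX=[[X,v],v]/4$. It is positive semidefinite, with eigenvalues $(v_a-v_b)^2/4$, where the $v_a$ are the eigenvalues of $v$.

Let $v=\nabla\ell$ and $J=J_v$. Let $Q$ be the Riemannian Hessian of $\ell$, viewed as a symmetric operator on tangent vectors. Let $\ell'(U)$ be the ordinary symmetric matrix derivative, and put

$$\Lambda(U)=U\ell'(U)=v(U)U^{-1}.$$

This matrix is similar to a symmetric one, so its eigenvalues are real. Replacing $\ell(U)$ by $\ell(gUg^{\rm T})$ preserves the hypotheses and replaces $\Lambda(U)$ by $g^{-1}\Lambda(gUg^{\rm T})g$. We may therefore move any given point to $I$.

**Step 1: $Q^2=J$.** Since $\|v\|$ is constant, $Qv=0$. The integral curves of $v$ are thus geodesics, defined for all real $r$. In a parallel orthonormal frame along one of them, $J$ is constant and $Q$ satisfies the Riccati equation

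$$\dot Q=J-Q^2.\tag{A.1}$$

Because ${\rm tr}\,Q=\Delta\ell$ is constant, ${\rm tr}\,Q^2={\rm tr}\,J$.

Put $K=J^{1/2}$. We next show that $-K\preceq Q\preceq K$, a bound of the type due to Green (1958). For any smooth vector function $y(r)$, equation (A.1) gives

$$\frac{d}{dr}(y^{\rm T}Qy)=y^{\rm T}Jy-\|Qy\|^2+2\dot y^{\rm T}Qy\le y^{\rm T}Jy+\|\dot y\|^2 .$$

Take $y(r)=(1-r/L)e^{-rK}y_0$, integrate over $[0,L]$, and let $L\to\infty$. The result is

$$-y_0^{\rm T}Q(0)y_0\le2\int_0^\infty\|Ke^{-rK}y_0\|^2\,dr=y_0^{\rm T}Ky_0.$$

The function $-Q(-r)$ also solves (A.1), which gives the other inequality.

The positive semidefinite matrices $K-Q$ and $K+Q$ satisfy ${\rm tr}\{(K-Q)(K+Q)\}=0$, so their product is zero. Adding its transpose gives $Q^2=J$. By (A.1), $Q$ is parallel along each integral curve of $v$.

**Step 2: the eigenvalues of $\Lambda$ are constant.** For a tangent vector $Y$ at $U$, the quantity ${\rm tr}\{(YU^{-1})^k\}$ is preserved by the isometries above. It is hence preserved by parallel transport along geodesics. The derivative of ${\rm tr}\,\Lambda^k$ at $I$ in the direction $X$ is therefore

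$$k\langle v^{k-1},QX\rangle=k\langle Qv^{k-1},X\rangle .$$

Since $v^{k-1}$ commutes with $v$, it lies in $\ker J=\ker Q$, and the derivative vanishes.

The eigenvalues of $\Lambda$, and hence those of $J$, are thus constant on $\mathcal P_d$. There is then a fixed polynomial $\chi$ such that $\chi(J)$ is the orthogonal projection onto $\ker J$. At every point,

$$Q^2=J,\qquad Q\chi(J)=0.\tag{A.2}$$

**Step 3: ${\rm tr}\{\Lambda(U_0)\Lambda(U)\}$ does not depend on $U$.** We may take $U_0=I$. Let $v_0=\Lambda(I)$, fix $r$, and put

$$\tilde\ell(U)=\ell(e^{rv_0/2}Ue^{rv_0/2}).$$

This function satisfies (A.2) with the same $\chi$. Both $v$ and $Q$ are parallel along the geodesic $e^{rv_0}$, so $\tilde\ell$ and $\ell$ have the same gradient and Hessian at $I$.

Suppose that $\tilde\ell-\ell$ is not constant. By analyticity, its Taylor series in normal coordinates $y$ at $I$ has a first nonzero homogeneous term $\psi$ of positive degree $k$, and $k\ge3$. Let $W(y)$ be the matrix of second derivatives of $\psi$. Then

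$$\tilde Q-Q=W(y)+O(\|y\|^{k-1}),\qquad\tilde J-J=O(\|y\|^{k-1}),$$

because $J$ depends only on the point and the gradient. Subtract the identities (A.2) for the two functions and compare terms of degree $k-2$. With $Q_0,J_0$ denoting the values at $I$, we get

$$Q_0W+WQ_0=0,\qquad W\chi(J_0)=0.$$

Choose the coordinates so that $Q_0$ is diagonal, with entries $q_i$. The last display says that $\partial_i\partial_j\psi=0$ unless $q_i=-q_j\ne0$. A nonzero third derivative $\partial_i\partial_j\partial_l\psi$ would require $q_i,q_j,q_l$ to be nonzero and pairwise opposite. This is impossible, so $\psi=0$, a contradiction.

Hence $\tilde\ell-\ell$ is constant in $U$ for every $r$. Its derivative at $r=0$ is ${\rm tr}\{v_0\Lambda(U)\}$, which proves the claim.

**Step 4: simultaneous triangularization.** For any real $d\times d$ matrix $X$, put

$$(X^\#\ell)(U)=\frac d{dr}\ell\big(e^{rX}Ue^{rX^{\rm T}}\big)\Big|_{r=0}=2\,{\rm tr}\{X\Lambda(U)\}.$$

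Let $\mathfrak s$ be the space of those $X$ for which this function is constant. The vector field $[X,Y]^\#$ is, up to sign, the commutator of $X^\#$ and $Y^\#$. Thus $[X,Y]^\#\ell=0$ for $X,Y\in\mathfrak s$. It follows that $\mathfrak s$ is a Lie algebra, and that ${\rm tr}\{Y\Lambda(U)\}=0$ for all $Y\in[\mathfrak s,\mathfrak s]$.

By Step 3, every $\Lambda(U)$ belongs to $\mathfrak s$, and hence to

$$\mathfrak r=\{X\in\mathfrak s:{\rm tr}(XY)=0\text{ for all }Y\in[\mathfrak s,\mathfrak s]\}.$$

The identity ${\rm tr}([X,X']Y)={\rm tr}(X[X',Y])$ shows that $\mathfrak r$ is an ideal of $\mathfrak s$. Cartan's criterion states that a matrix Lie algebra $\mathfrak r$ is solvable if ${\rm tr}(XY)=0$ for all $X\in\mathfrak r$ and $Y\in[\mathfrak r,\mathfrak r]$. Lie's theorem states that a solvable matrix Lie algebra has a common complex eigenvector. See Humphreys (1972, Section 4) for both.

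The matrices $\Lambda(U)$ therefore generate a solvable algebra and have a common complex eigenvector. Their eigenvalues are real, so its real or imaginary part is a common real eigenvector. Repeating the argument on the quotient space gives an invariant chain of subspaces of every dimension.

After an orthogonal change of basis $G$, all the $\Lambda(U)$ are lower triangular. Their diagonal entries are constants $\kappa_j$, by Step 2 and continuity. For lower triangular $X$ we then have $X^\#\ell=2\sum_j\kappa_jX_{jj}$. Integrating gives

$$\ell(LL^{\rm T})=\ell(I)+\sum_j\kappa_j\log L_{jj}^2$$

for every lower triangular $L$ with positive diagonal. If $U=LL^{\rm T}$, then $L_{jj}^2=|U_{[j]}|/|U_{[j-1]}|$, with $|U_{[0]}|=1$. This proves (2). ∎

## Appendix B Proof of Theorem 1

**Conditioning.** The null model is an exponential family with an open natural parameter set. Hence $(A,T)$ is complete and sufficient, also when $T$ is singular (Lehmann and Romano, 2005, Theorem 4.3.1).

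Choose measurably a $p\times d$ matrix $\Gamma=\Gamma(\mathcal V)$ whose columns are an orthonormal basis of $\mathcal V$. Write $T=\Gamma U\Gamma^{\rm T}$ and $z=\Gamma x$. The null law of $Z$ is invariant under left multiplication by orthogonal matrices. Given $(A,T)$, we therefore have $x=U^{1/2}w$, where $w$ consists of the first $d$ coordinates of a uniform unit vector $u\in\mathbb R^\nu$.

Under $H_0$ with $\Sigma=I$, the matrix $U$ is Wishart with $\max(p,\nu)$ degrees of freedom, independently of $(A,\mathcal V)$. All the sampling distributions have the same null sets. An almost sure statement about $(A,T)$ thus holds, for almost every $(A,\mathcal V)$, at Lebesgue-almost every $U\in\mathcal P_d$.

Fix such an $(A,\mathcal V)$. As a function of $U$, each $M_i$ is the Laplace transform of a measure on the matrices $\Omega=\Gamma^{\rm T}\Sigma^{-1}\Gamma$. It is decreasing in the positive semidefinite order and finite almost everywhere. It is therefore finite, positive and analytic on all of $\mathcal P_d$. Put $\ell=\log M_1$ and $\ell_0=\log M_0$.

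Let $\mathbb E_U$ denote expectation under the normalized integrand of $M_1$, and put $q=x^{\rm T}\Omega x=z^{\rm T}\Sigma^{-1}z$. Since $xx^{\rm T}\preceq U$, for $r<1$ we have

$$\log\mathbb E_Ue^{rq/2}=\ell(U-rxx^{\rm T})-\ell(U).\tag{B.1}$$

Integrating over $\xi$ gives

$$BF_\eta=e^{\ell-\ell_0}\,\mathbb E_Ug_\eta(q),\qquad g_\eta(q)=E\exp\{(\eta q)^{1/2}\xi_1-\eta\|\xi\|^2/2\}.\tag{B.2}$$

**Analyticity in the scale.** Replace $\eta^{1/2}$ by $a+ib$ with $b^2\le\epsilon$. By completing the square, the modulus of the integrand defining $g_\eta$ is at most

$$\exp(\epsilon\|\xi\|^2)\exp(rq/2),\qquad r=a^2/(a^2+\epsilon)<1.$$

Also $q\le{\rm tr}(\Omega U)$, and $\mathbb E_U\exp\{r\,{\rm tr}(\Omega U)/2\}$ is finite. By dominated convergence, (B.2) is holomorphic in $\eta^{1/2}$ on a strip, and jointly continuous in $\eta^{1/2}$ and $w$. It is even in $\eta^{1/2}$ and positive on the real axis. Since $w$ ranges over a compact set, the conditional mean and variance of $\log BF_\eta$ are real analytic in $\eta^{1/2}$. Their expansions may be computed term by term.

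If the Bayes factor is calibrated, completeness shows that its conditional law given $(A,T)$ equals its null law almost surely. The conditional law has compact support in $(0,\infty)$. The required moments are thus finite, and the Bayes factor is weakly calibrated.

Now assume weak calibration, and take a countably infinite subset of the scales at which it holds. By completeness, the conditional mean and variance of $\log BF_\eta$ are almost surely constant at each of these scales. The scales have a finite accumulation point. By analyticity, the conditional mean and variance are the same functions of $\eta\ge0$ for almost all $(A,T)$.

**Two differential equations.** Expanding (B.2),

$$g_\eta(q)=1+\eta(c_1q+c_2)+\eta^2(c_3q^2+c_4q+c_5)+\cdots,$$

where $c_1=E\xi_1^2/2>0$ and $c_3=E\xi_1^4/24>0$. By (B.1), the mean and variance of $q$ under $\mathbb E_U$ are

$$b_1=-2\ell'(U)[xx^{\rm T}],\qquad b_2=4\ell''(U)[xx^{\rm T},xx^{\rm T}].$$

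Here brackets denote ordinary directional derivatives. For a fixed polynomial $P$ of degree at most two,

$$\log BF_\eta=\ell-\ell_0+\eta(c_1b_1+c_2)+\eta^2\{c_3b_2+P(b_1)\}+O(\eta^3).$$

The terms of orders zero and one in the conditional mean show that $\ell-\ell_0$ and $E_wb_1$ are constant in $U$. The leading term of the conditional variance then shows that $E_wb_1^2$ is constant. Finally, the term of order two in the mean shows that $E_wb_2$ is constant. By continuity, these conclusions hold for every $U$.

The second and fourth moments of a uniform unit vector give, for symmetric $X$ and $Y$,

$$E(w^{\rm T}Xw)=\frac{{\rm tr}X}{\nu},\qquad E(w^{\rm T}Xw\;w^{\rm T}Yw)=\frac{{\rm tr}X\,{\rm tr}Y+2\,{\rm tr}(XY)}{\nu(\nu+2)}.\tag{B.3}$$

Taking $X=Y=U^{1/2}\ell'(U)U^{1/2}$ shows that $\ell'(U)[U]={\rm tr}X$ and $\|\nabla\ell\|^2={\rm tr}X^2$ are constant.

Next let $\{X_i\}$ be an orthonormal basis of the symmetric matrices, so that $\sum_iX_i^2=(d+1)I/2$. The Laplacian of a smooth function $F$ is the sum of its second derivatives along the geodesics $U^{1/2}e^{rX_i}U^{1/2}$. Together with (B.3), this gives

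$$\nu(\nu+2)\,E_wF''[xx^{\rm T},xx^{\rm T}]=F''[U,U]+2\Delta F-(d+1)F'[U].\tag{B.4}$$

Since $\ell'[U]$ is constant, $\ell''[U,U]=-\ell'[U]$. Applying (B.4) to $\ell$ now shows that $\Delta\ell$ is constant.

**Part (a).** By Lemma 1, $\ell$ has the form (2). Put $R=\Gamma G$, so that $G^{\rm T}UG=R^{\rm T}TR$. The determinant formula for a rank one update turns (B.1) into

$$\mathbb E_Ue^{rq/2}=\prod_{j=1}^d(1-rB_j)^{-s_j}.\tag{B.5}$$

Thus $B$ determines the law of $q$ under $\mathbb E_U$. Since $\ell-\ell_0$ is constant, $B$ also determines (B.2). The resulting function of $B$ is continuous, as one sees by taking $U=I$ and $(G^{\rm T}x)_j=(B_j-B_{j-1})^{1/2}$, with $B_0=0$.

By (2), each $M_i$ is a multiple of a power of $r$ along almost every ray $\{rZ:r>0\}$. Its integral over the data is therefore infinite, and $\pi_i$ cannot be proper.

**Part (b).** For the normal effect prior, $g_\eta(q)=(1+\eta)^{-p/2}e^{tq/2}$. Equations (B.2) and (B.5) give (1), except that $C$ and $s$ might depend on $(A,\mathcal V)$.

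Given $(A,T)$, the $B_j$ are the squared lengths of the projections of $w$ onto fixed nested subspaces of dimensions $j$. Their conditional null law is thus that of

$$(u_1^2,\;u_1^2+u_2^2,\;\dots,\;u_1^2+\dots+u_d^2).\tag{B.6}$$

In particular, $EB_j^k=(j/2)_k/(\nu/2)_k$, where $(a)_k$ is the rising factorial.

The conditional mean of $\log BF_\eta$, as a function of $\eta$, determines $C$ and each $\sum_js_j(j/2)_k$. The polynomials $(a)_1,\dots,(a)_d$ span all polynomials of degree at most $d$ that vanish at zero. These sums therefore determine $s$. The conditional mean is the same for almost all $(A,\mathcal V)$, so $C$ and $s$ are constants. The converse follows from (B.6). ∎

## Appendix C Proof of Theorem 2

Here $\mathcal V=\mathbb R^p$ and

$$M_i(T)\propto\int|\Sigma|^{-\nu/2}\exp\{-{\rm tr}(\Sigma^{-1}T)/2\}\,\pi_i(d\Sigma).$$

Under weak calibration, Appendix B shows that $M_1\propto M_0$ and that $\log M_0$ has the form (2). Uniqueness of Laplace transforms gives $\pi_1\propto\pi_0$.

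Rotate the variables so that $G=I$. For lower triangular $L$ with positive diagonal, there are then constants $e_j$ such that

$$M_0(LTL^{\rm T})=M_0(T)\prod_jL_{jj}^{-e_j}.\tag{C.1}$$

By uniqueness again, the map $\Sigma\mapsto L\Sigma L^{\rm T}$ multiplies $\pi_0$ by a product of powers of the $L_{jj}$. Dividing $\pi_0$ by suitable powers of the $|\Sigma_{[j]}|$ gives an invariant measure. This measure is finite on compact sets because $M_0$ is finite. The triangular group acts simply transitively on $\mathcal P_p$, so uniqueness of Haar measure makes it a multiple of $|\Sigma|^{-(p+1)/2}d\Sigma$. This proves (3).

Conversely, (3) implies (C.1) by a change of variables, and hence (B.5) with fixed $R$ and $s$. Calibration follows from (B.2) and (B.6).

Finally, take a prior (3) at a sample size not exceeding $p$, so that the scatter matrix $T_0$ is singular. Suppose that $M_0(T_0)<\infty$. Then $M_0(T_0+I)<\infty$, and (C.1) shows that $M_0(LL^{\rm T})=c\prod_jL_{jj}^{-e_j}$ with $0<c<\infty$. Each $e_j$ is positive, because $M_0$ is strictly decreasing in each diagonal entry of its argument. As $r\downarrow0$, the diagonal entries of the Cholesky factor of $T_0+rI$ stay bounded and their product tends to zero. Hence $M_0(T_0)\ge M_0(T_0+rI)\to\infty$, a contradiction. ∎

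## Appendix D Proof of Theorem 3

**Part (a).** Rotate the variables so that $R$ selects the first $\nu$ of them. Put $r_j=\min(j,\nu)-1$, and set $k_j=1/2$ for $j>\nu$. Let $\Sigma$ be the covariance matrix of the recursive system in which variable $j$ is a linear combination of the first $r_j$ variables plus an independent error. Write $\theta_j$ for the coefficients and $\omega_j$ for the error precision. Take the prior

$$d\mu\prod_{j=1}^p\omega_j^{k_j-(\nu-r_j)/2-1}\,d\omega_j\,d\theta_j .$$

Let $Z_j$ be column $j$ of $Z$, and let $S_j$ be its residual sum of squares after regression on the first $r_j$ columns. Integrating over $\mu$, $\theta_j$ and $\omega_j$ gives $M_0\propto\prod_j|T_{[r_j]}|^{-1/2}S_j^{-k_j}$. That is,

$$M_0\propto|T_{[\nu]}|^{-k_\nu}\prod_{j<\nu}|T_{[j]}|^{-(k_j-k_{j+1}+1/2)}\prod_{j>\nu}\big|\det(Z_1,\dots,Z_{\nu-1},Z_j)\big|^{-1},$$

which is finite almost everywhere.

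For the normal effect prior, $BF_\eta=(1+\eta)^{-p/2}M_0(T-tzz^{\rm T})/M_0(T)$. Passing from $T$ to $T-tzz^{\rm T}$ amounts to multiplying the first row of $Z$ by $(1+\eta)^{-1/2}$. This multiplies $|T_{[j]}|$ by $1-tB_j$, and each determinant in the last product by $(1+\eta)^{-1/2}$. Since $B_\nu=1$, we obtain (4).

**Part (b).** The *flag* of a nonsingular $\nu\times\nu$ matrix is the chain of spans of its first $j$ columns. The vector $B$ depends only on the flag of $ZR$. Indeed, $B_j$ is the squared length of the projection of the first coordinate vector onto the $j$th subspace. A random matrix whose law is invariant under left orthogonal multiplication has a uniformly distributed flag.

With flat priors on $\mu$, the matrix $R$ of Theorem 1 can be taken to depend only on $\mathcal V$. The randomly rotated data can be written as $(ZZ^{\rm T})^{1/2}H$. Here $H$ is uniform among $\nu\times p$ matrices with orthonormal rows and is independent of $ZZ^{\rm T}$. Given the row space $\mathcal V$ of $H$, the flag of $HR$ is uniform. The flag that determines $B$ is therefore the image under $(ZZ^{\rm T})^{1/2}$ of an independent uniform flag. The same is true for the unrotated data and an independent uniform $R$. This proves the equality of laws.

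If $BF_\eta$ is orthogonally invariant, it is a function of $ZZ^{\rm T}$. Given $ZZ^{\rm T}$, the flag just described has a positive density. The expression (1) must then be constant over flags. ∎

## Appendix E Proof of Theorem 4

**Part (a).** Write $\eta$ for $\eta_1$. Under (6), $Z=DZ_0$, where $Z_0$ has the null law and $D={\rm diag}\{(1+\eta)^{1/2},1,\dots,1\}$. The matrices $Z$ and $Z_0$ have the same row space, so $(A,\mathcal V)$ has the same law under both hypotheses. Given $(A,\mathcal V)$, the flag of $ZR$ is uniform under $H_0$. Under (6) it is the image under $D$ of a uniform flag. Neither law involves $p$, $\mu$ or $\Sigma$.

We find the ratio of these laws by the usual calculation for a maximal invariant. Let $N$ be a $\nu\times\nu$ standard normal matrix, and write the QR decomposition of $DN$ as $OW$. The Jacobian is proportional to $\prod_jW_{jj}^{\nu-j}$. Let $u$ be the first row of $O$, so that $B_j=u_1^2+\dots+u_j^2$. Up to a constant free of $\eta$, the density of $O$ is

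$$(1+\eta)^{-\nu/2}\int\exp\big[-{\rm tr}\{W^{\rm T}(I-tuu^{\rm T})W\}/2\big]\prod_jW_{jj}^{\nu-j}\,dW .$$

Write $I-tuu^{\rm T}=L L^{\rm T}$ with $L$ lower triangular, so that $\prod_{i\le j}L_{ii}^2=1-tB_j$. The substitution $W\mapsto L^{\rm T}W$ has Jacobian $\prod_jL_{jj}^{\nu-j+1}$. The density relative to the case $\eta=0$ is therefore

$$(1+\eta)^{-\nu/2}\prod_{j=1}^\nu L_{jj}^{-(2\nu-2j+1)}=(1+\eta)^{-(\nu-1)/2}\prod_{j<\nu}(1-tB_j)^{-1}=BF^*_\eta .$$

Let $\gamma$ be the upper $\alpha$ quantile of the continuous null law of $BF_\eta^*$. By Theorem 1, a test $\phi$ based on a weakly calibrated Bayes factor is, given $(A,\mathcal V)$, a function of $B$. Hence

$$E_1(\phi\mid A,\mathcal V)-\gamma E_0(\phi\mid A,\mathcal V)\le E_0(BF^*_\eta-\gamma)_+=\beta_n(\eta)-\gamma\alpha .$$

Averaging over $(A,\mathcal V)$ and using $E_0\phi\le\alpha$ proves the bound. By Theorems 1 and 3, (5) is a calibrated Bayes factor, so the bound is attained.

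**Part (b).** Under $H_0$, write $u_i^2=N_i^2/\sum_lN_l^2$ with independent standard normal $N_i$. Then

$$V_n=\nu^{-1/2}\Big(\sum_{j<\nu}B_j-\frac{\nu-1}2\Big)=\frac{\nu^{-1/2}\sum_i\{(\nu+1)/2-i\}N_i^2}{\sum_iN_i^2}$$

converges in law to $N(0,1/6)$ by Lyapunov's theorem. Since ${\rm var}(B_j)\le1/\nu$ and $EB_j=j/\nu$, we also have $\nu^{-1}\sum_jB_j^2\to1/3$ in probability. Expanding (5) in $t$ gives

$$\log BF^*_\eta=hV_n-h^2/12+o_p(1).$$

For $h>0$, Le Cam's third lemma gives the limiting power $\Phi\{h/\sqrt6-\Phi^{-1}(1-\alpha)\}$. For $h=0$, the likelihood ratio tends to one in probability, hence in mean, and the power tends to $\alpha$.

If $m/n\to1/2$, then $\nu^{1/2}(B_m-m/\nu)$ and $V_n$ are jointly asymptotically normal under $H_0$. The first has limiting variance $1/2$, and their limiting covariance is $1/4$. By the same lemma, its standardized shift under (6) is $(h/4)/(1/2)^{1/2}=h/\sqrt8$. ∎

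## Appendix F Proof of Theorem 5

We use the notation of Appendix B. By completeness and analyticity, as there,

$$E_wM_1(U-txx^{\rm T})/M_0(U)$$

does not depend on $U$, for every $t\in[0,1)$. The term of order zero in $t$ gives $M_1=CM_0$. The term of order one shows that $M_1'[U]/M_1$ is constant, so $M_1$ is homogeneous. The term of order two and (B.4) then show that $\Delta M_1/M_1$ is constant.

For $d=1$, homogeneity already gives the result. For $d\ge2$, the space $\mathcal P_d$ is the Riemannian product of a line and the symmetric space $\{U:|U|=1\}$. By homogeneity, the restriction of $M_1$ to the latter is a positive eigenfunction of its Laplacian.

The theorem of Furstenberg (1965) and Karpelevich (1965) states that every such eigenfunction is an integral, against a positive measure on $(s,G)$, of the functions

$$\prod_{j<d}\big|(G^{\rm T}UG)_{[j]}\big|^{-s_j},\qquad G\text{ orthogonal},\quad s_j\text{ real}.$$

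See also Guivarc'h *et al.* (1998). Choose $s_d$ in each term to match the degree of homogeneity of $M_1$, and put $R=\Gamma G$. Then

$$M_1=\int\prod_{j=1}^d|R_j^{\rm T}TR_j|^{-s_j}\,\lambda(ds,dR).$$

Substituting this into $BF_\eta=C(1+\eta)^{-p/2}M_1(T-tzz^{\rm T})/M_1(T)$ gives the stated average. ∎
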